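\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ks}{d_{\mathrm{KS}}}

\begin{document}

\begin{center}
\large\textbf{The Blind Spot of Random Projections in Clustering Functional Data by Law}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Sets of functional data can be clustered by law with a Kolmogorov--Smirnov distance averaged over Gaussian random directions. We ask how far apart two laws can be for one direction law while being arbitrarily close for another, and we compute this \textit{blind spot} exactly. It equals $1$ if the two covariance norms are not equivalent. Otherwise it is the Kolmogorov distance between $\NN(0,a)$ and $\NN(0,b)$, where $a$ and $b$ are the endpoints of the essential spectrum of the relative covariance operator. For Gaussian mixtures with equivalent norms, it is the error of a best approximation by ridge functions. A finite mixture has zero blind spot only if one of its components does, whereas infinite mixtures of time-changed Brownian bridges obey a M\"untz-type criterion. The blind spot is the sharp separation threshold for uniform consistency of the clustering procedure.
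\end{abstract}

\noindent\textit{Keywords:} Kolmogorov--Smirnov distance, Random projections, Essential spectrum, Ridge functions.

\section{Introduction}

Any method that compares functional data through random projections has to choose the law of the directions. Galves, Najman, Svarc and Vargas \cite{galves} cluster sets of curves with the distance $D_W$, the average of the projected Kolmogorov--Smirnov distance over a Gaussian direction law $W$. By the results of Cuesta-Albertos, Fraiman and Ransford \cite{cfr06,cfr07}, every non-degenerate $W$ gives a metric, and \cite{galves} settles on the Brownian bridge. For a fixed family of laws, the choice does not affect the partition obtained in the limit. We ask what it costs in the worst case. If $V$ is a second direction law, how large can $D_V(P,Q)$ remain when $D_W(P,Q)$ tends to zero? We call this number the blind spot of $W$ with respect to $V$.

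The closest earlier work is that of Najman and Svarc \cite{ns}. They prove that mixtures of Gaussian direction laws also give metrics, bound the power of the resulting test in terms of $D_W$, and show by simulation that a two-component mixture protects against a poor choice of directions. For the sliced Wasserstein distance, Han \cite{han} lists the influence of the reference measure as an unsolved issue. Neither work bounds the distance given by one direction law in terms of another. If $W$ and $V$ are equivalent measures, the blind spot is zero by absolute continuity, and the Feldman--H\'ajek theorem (see Bogachev \cite{bogachev}) says when this occurs. That argument says nothing about mutually singular direction laws, which are the rule in infinite dimension.

We compute the blind spot for every pair of centred non-degenerate Gaussian direction laws (Theorem \ref{th:gauss}). It is symmetric, so no such law improves on another in this sense, and it never lies in $[1/2,1)$. It vanishes exactly when the covariance norms are equivalent and proportional up to a compact operator. The same condition was found by Kirchner and Bolin \cite{kb} for the asymptotic optimality of misspecified kriging. The Gaussian case follows from an exact formula for mixtures (Theorem \ref{th:main}), and we go on to study when mixing removes a blind spot (Theorems \ref{th:finite} and \ref{th:muntz}). Finally, we show that the procedure of \cite{galves}, run with $W$, is uniformly consistent when the $D_V$-separation of the clusters is above the blind spot, and is not when it is below (Theorem \ref{th:cluster}).

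Informally, the argument is the following. A curve that spreads its variance over many orthogonal modes looks like Gaussian noise in a typical direction, as observed by Sudakov \cite{sudakov} and by Diaconis and Freedman \cite{df}. A direction law records only one number about such a curve, the variance of this noise. Two laws can have the same variance under $W$ and different variances under $V$, which gives a lower bound. The main point is that no other pair of laws does better. Since the laws range over a family that is not tight, and $D_W$ is sensitive to all scales, we do not pass to a limit of laws. We condition on the projections of a bounded number of sampled curves, and replace the rest of the $V$-direction by a signed combination of rescaled $W$-directions.

\section{Clustering procedure}\label{sec:proc}

Let $F=L^2([0,1])$. For a Borel probability measure $P$ on $F$ and $h\in F$, let $P_h$ be the law of $\langle Y,h\rangle$ when $Y\sim P$. We write $\ks$ for the supremum distance between distribution functions on $\R$. The letters $\xi,\xi_1,\xi_2,\ldots$ denote independent standard normal variables, and $\Phi$ is their distribution function.

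A \textit{Gaussian direction law} is a centred Gaussian measure $W$ on $F$ whose covariance form
$$
q_W(y)=\int\langle y,h\rangle^2\,W(dh)
$$
is positive for $y\neq0$. A \textit{mixture} is a finite or countable sum $W=\sum_j\alpha_jW_j$ of Gaussian direction laws, with $\alpha_j>0$ and $\sum_j\alpha_j=1$. A single component is allowed. We set
$$
D_W(P,Q)=\int\ks(P_h,Q_h)\,W(dh).
$$
Multiplying the directions by a positive constant does not change $D_W$. As in \cite{galves}, $\mathcal{Q}$ is the class of laws $P$ such that $P_h$ is continuous for all $h\neq0$ and the moments $m_k=\int\|y\|^kP(dy)$ are finite with $\sum_km_k^{-1/k}=\infty$.

Let $\mathcal{U}$ be a finite set with at least two elements. For each $u\in\mathcal{U}$ we observe $N$ curves $Y^u_1,\ldots,Y^u_N$ with law $Q^u\in\mathcal{Q}$ and empirical measure $\hat Q^u$. We draw directions $B_1,\ldots,B_M$ from $W$, all curves and directions being independent, and compute
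$$
\hat D(u,u')=\frac1M\sum_{m=1}^M\ks\big(\hat Q^u_{B_m},\hat Q^{u'}_{B_m}\big).
$$
The procedure of \cite{galves} starts from singletons and merges the two closest clusters, in the sense of complete linkage, as long as their dissimilarity is below a threshold $\gamma$. We denote its output by $\hat{\mathcal{P}}$, and the partition of $\mathcal{U}$ by equality in law by $\mathcal{P}^*$.

We use one fact about empirical measures. By Massart \cite{massart}, the empirical measure $\hat\eta$ of $N$ independent draws from any law $\eta$ on $\R$ satisfies $\PP(\ks(\hat\eta,\eta)>x)\le2e^{-2Nx^2}$. Integrating gives $\E\,\ks(\hat\eta,\eta)^2\le1/N$, and therefore
\begin{equation}\label{eq:dkw}
\E\,\ks(\hat\eta,\eta)\le N^{-1/2}.
\end{equation}

\section{Preliminary definitions}\label{sec:prelim}

From now on $V$ is a Gaussian direction law.

\begin{definition}[Blind spot]
The blind spot of a mixture $W$ with respect to $V$ is
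$$
\beta(W,V)=\lim_{\delta\downarrow0}\ \sup\big\{D_V(P,Q):\ P,Q\in\mathcal{Q},\ D_W(P,Q)\le\delta\big\}.
$$
\end{definition}

The regularity conditions defining $\mathcal{Q}$ have no effect on this number.

\begin{proposition}\label{prop:approx}
If $P$ is non-atomic and $P_n\to P$ weakly in $F$, then $D_W(P_n,P)\to0$ for every mixture $W$. Consequently, $\beta(W,V)$ is unchanged if $\mathcal{Q}$ is replaced by the class of all non-atomic laws.
\end{proposition}

\begin{proof}
For independent $Y,Y'\sim P$, Fubini's theorem gives
$$
\int\PP(\langle Y-Y',h\rangle=0)\,W(dh)=\PP(Y=Y')=0.
$$
Hence $P_h$ is continuous for $W$-almost every $h$. For such $h$, weak convergence implies $\ks((P_n)_h,P_h)\to0$, and we conclude by dominated convergence. Laws in $\mathcal{Q}$ are non-atomic. Conversely, if $B$ is a Brownian bridge independent of $Y$, the laws of $Y1_{\{\|Y\|\le n\}}+B/n$ belong to $\mathcal{Q}$ and converge weakly to $P$.
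\end{proof}

We say that a Gaussian direction law $W$ is \textit{comparable} with $V$ if $\Lambda^{-1}q_V\le q_W\le\Lambda q_V$ for some $\Lambda\geq1$. Let $H$ be the Hilbert space obtained by completing $F$ under the norm $q_V^{1/2}$. Unless stated otherwise, orthogonality and unit vectors refer to $H$. Given $W_1,\ldots,W_J$ comparable with $V$, we put $W_0=V$ and $q_j=q_{W_j}$, extend these forms to $H$ by continuity, and write $\mathbf{q}=(q_1,\ldots,q_J)$.

\begin{definition}[Essential range]
$K_J\subset(0,\infty)^J$ is the set of all limits of $\mathbf{q}(y_n)$ along sequences of unit vectors $y_n$ that tend weakly to zero in $H$.
\end{definition}

In operator theory, $K_J$ is known as a joint essential numerical range; see Li and Poon \cite{lp}. We need the following standard properties.

\begin{proposition}\label{prop:K}
The set $K_J$ is non-empty and compact. Moreover:
\begin{enumerate}
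\item[(i)] for every open set $O\supset K_J$ there is a finite-dimensional subspace $L_0\subset F$ such that $\mathbf{q}(y)\in O$ for all unit vectors $y\in F$ orthogonal to $L_0$;
\item[(ii)] for every $v\in K_J$ there is an orthonormal sequence $y_i\in F$ with $\mathbf{q}(y_i)\to v$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a finite-dimensional $L\subset F$, let $K(L)$ be the closure of the image under $\mathbf{q}$ of the unit vectors of $F\cap L^\perp$. These sets are non-empty and compact, and they decrease as $L$ grows. A weakly null sequence of unit vectors differs by $o(1)$ in norm from a sequence of unit vectors of $F\cap L^\perp$, so $K_J\subset K(L)$. If $v$ belongs to every $K(L)$, we can choose inductively a sequence as in (ii). This sequence is weakly null, so $v\in K_J$. Thus $K_J=\bigcap_LK(L)$, and the remaining claims follow by compactness.
\end{proof}

The next proposition shows that a change of the direction law in a bounded number of dimensions is harmless, wherever these dimensions lie.

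\begin{proposition}\label{prop:rank}
Let $U,U'$ be Gaussian direction laws with $\Lambda^{-1}q_U\le q_{U'}\le\Lambda q_U$. Suppose that $q_U=q_{U'}$ on a subspace of $F$ of codimension at most $d$. Then, for all $P$ and $Q$,
$$
D_{U'}(P,Q)\le C(d,\Lambda)\,D_U(P,Q)^{1/(2\Lambda+1)}.
$$
\end{proposition}

\begin{proof}
Identify the completion of $F$ under $q_U^{1/2}$ with the closure of the functions $\langle y,\cdot\rangle$ in $L^2(U)$, and let $A$ be the self-adjoint operator that represents $q_{U'}$ on it. The compression of $A-I$ to a closed subspace of codimension at most $d$ vanishes, so $A-I$ has rank at most $2d$. Let $\lambda_i\in[\Lambda^{-1},\Lambda]$ be the eigenvalues of $A$ different from $1$, with orthonormal eigenvectors $e_i$. Under $U$ the $e_i$ are independent standard normal variables. Comparing characteristic functionals gives
$$
\frac{dU'}{dU}=\prod_i\lambda_i^{-1/2}\exp\Big\{\tfrac12(1-\lambda_i^{-1})e_i^2\Big\}.
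$$
For $p=1+1/(2\Lambda)$ we have $p(1-\lambda_i^{-1})\le1-1/(2\Lambda)$. The $L^p(U)$ norm of the density is therefore bounded in terms of $d$ and $\Lambda$. Since $0\le\ks\le1$, H\"older's inequality finishes the proof.
\end{proof}

Let $C_0$ be the space of continuous real functions on $[0,\infty)$ that vanish at infinity, with the supremum norm. It contains the decreasing function
$$
g(s)=\PP\big(\sqrt{s}\,|\xi|\le1\big).
$$

\begin{proposition}\label{prop:dense}
The functions $s\mapsto g(rs)$, $r>0$, span a dense subspace of $C_0$.
\end{proposition}

\begin{proof}
Let $\lambda$ be a finite signed measure on $[0,\infty)$ that annihilates these functions. The symmetric signed measure $\int\NN(0,s)\,\lambda(ds)$ gives mass zero to every interval $[-t,t]$, so it is zero. Its Fourier transform is $x\mapsto\int e^{-sx^2/2}\lambda(ds)$. By uniqueness of Laplace transforms, $\lambda=0$.
\end{proof}

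\section{Matching bounds on the blind spot}

Throughout this section all the $W_j$ are comparable with $V$. We first construct laws whose projections are prescribed scale mixtures of normal laws, simultaneously for several direction laws. For a single direction law, such limits are studied by D\"umbgen and Del Conte-Zerial \cite{dz}. For $v\in K_J$ we put $v_0=1$.

\begin{proposition}\label{prop:spread}
Let $\nu$ be a probability measure on $(0,\infty)\times K_J$, and let $\eta_j=\int\NN(0,sv_j)\,\nu(ds,dv)$. There are non-atomic laws $P_n$ on $F$ such that
$$
\int\ks\big((P_n)_h,\eta_j\big)\,W_j(dh)\longrightarrow0,\qquad j=0,1,\ldots,J.
$$
If $\nu$ is the point mass at $(s,v)$, then $P_n$ is centred Gaussian, $\int q_V\,dP_n=s$, and the variance of $(P_n)_h$ tends to $sv_j$ in $W_j$-probability.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:K}(ii) to the points of a finite net of $K_J$. We obtain, for each $v\in K_J$, orthonormal vectors $y_1(v),\ldots,y_n(v)\in F$ with $|q_j(y_i(v))-v_j|\le1/n$ for all $i,j$. As functions of $v$ they are Borel and take finitely many values. Let $P_n$ be the law of
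$$
Y=\sqrt{s/n}\,\sum_{i=1}^n\xi_i\,y_i(v),
$$
where $(s,v)\sim\nu$ is independent of the $\xi_i$. This law is non-atomic, and
$$
(P_n)_h=\int\NN\big(0,sT_n(v,h)\big)\,\nu(ds,dv),\qquad T_n(v,h)=\frac1n\sum_{i=1}^n\langle y_i(v),h\rangle^2.
$$
Let $q_j\le\Lambda q_0$. Under $W_j$, the vector $(\langle y_i(v),h\rangle)_{i\le n}$ is centred Gaussian, with covariance matrix of norm at most $\Lambda$. Hence $T_n(v,\cdot)$ has variance at most $2\Lambda^2/n$, and its mean is within $1/n$ of $v_j$. By convexity and scale invariance of $\ks$,
$$
\ks\big((P_n)_h,\eta_j\big)\le\int\ks\big(\NN(0,T_n(v,h)),\NN(0,v_j)\big)\,\nu(ds,dv).
$$
The $W_j$-integral of the right-hand side tends to zero by dominated convergence.
\end{proof}

Define
\begin{equation}\label{eq:EJ}
E_J=\inf_{f_1,\ldots,f_J\in C_0}\ \sup_{s\ge0,\ v\in K_J}\Big|g(s)-\sum_{j=1}^Jf_j(sv_j)\Big|.
\end{equation}
This is the error of best uniform approximation by ridge functions on the cone $\{(s,sv):s\geq0,\ v\in K_J\}$; see Pinkus \cite{pinkus} for problems of this type.

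\begin{theorem}\label{th:main}
Let $W=\sum_j\alpha_jW_j$ be a mixture whose components are comparable with $V$. If it has $J$ components, then $\beta(W,V)=E_J$. If it has infinitely many, then $\beta(W,V)=\inf_JE_J$.
\end{theorem}

\begin{proof}
Fix $J$, at most equal to the number of components.

\smallskip
\textit{Lower bound.} By the Hahn--Banach and Riesz theorems, there is a signed measure $\lambda$ on $[0,\infty)\times K_J$, of total variation at most $1$, such that $\int g(s)\,d\lambda=E_J$ and the image of $\lambda$ under $(s,v)\mapsto sv_j$ is zero for $1\le j\le J$. In particular, $\lambda$ gives signed mass zero to the whole space and to $\{s=0\}$. All the functions involved are constant on $\{s=0\}$, so we may remove that part of $\lambda$. We can then write $2\lambda=\nu^+-\nu^-$, where $\nu^\pm$ are probability measures on $(0,\infty)\times K_J$.

Let $P_n$ and $Q_n$ be the laws given by Proposition \ref{prop:spread} for $\nu^+$ and $\nu^-$, with limits $\eta_j^\pm$. For $1\le j\le J$ we have $\eta_j^+=\eta_j^-$, so $D_{W_j}(P_n,Q_n)\to0$. Since $\NN(0,s)$ gives mass $(1+g(s))/2$ to $(-\infty,1]$,
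$$
\lim_nD_V(P_n,Q_n)=\ks(\eta_0^+,\eta_0^-)\ge\frac12\int g(s)\,d(\nu^+-\nu^-)=E_J.
$$
Also $\limsup_nD_W(P_n,Q_n)\le\sum_{j>J}\alpha_j$. By Proposition \ref{prop:approx}, this proves the lower bound for finite mixtures and, on letting $J\to\infty$, for infinite ones.

\smallskip
\textit{Upper bound.} We show that $\beta(W,V)\le E_J$. Fix $\epsilon>0$ and an integer $m\geq1$. By Proposition \ref{prop:dense} there are $c_i\in\R$, $r_i>0$ and $j_i\in\{1,\ldots,J\}$, for $1\le i\le\ell$, such that
$$
\Psi(v):=\sup_{s\ge0}\Big|g(s)-\sum_{i=1}^\ell c_i\,g(r_isv_{j_i})\Big|<E_J+\epsilon\qquad\text{for all }v\in K_J.
$$
The function $\Psi$ is continuous on $(0,\infty)^J$, because $x\mapsto g(e^x)$ is uniformly continuous. Let $L_0$ be given by Proposition \ref{prop:K}(i) for $O=\{\Psi<E_J+\epsilon\}$. Put $\sigma(x,s)=\E\sgn(x-\sqrt{s}\,\xi)$. This equals $\sgn(x)g(s/x^2)$ for $x\neq0$, and $0$ for $x=0$. Therefore
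\begin{equation}\label{eq:sigma}
\Big|\sigma\big(x,q_0(y)\big)-\sum_{i=1}^\ell c_i\,\sigma\big(x,r_iq_{j_i}(y)\big)\Big|\le E_J+\epsilon
\qquad\text{for all }x\in\R,\ y\in F\cap L_0^\perp.
\end{equation}

Now let $P,Q\in\mathcal{Q}$ be arbitrary, and define
$$
S_h(t)=\frac12\int\sgn\big(t-\langle y,h\rangle\big)\,(P-Q)(dy).
$$
This is the average of the left and right limits at $t$ of the difference between the two projected distribution functions. Thus $\|S_h\|_\infty=\ks(P_h,Q_h)$. Draw $m$ curves from $P$ and $m$ from $Q$, and define $\hat S_h$ in the same way from the two empirical measures. By \eqref{eq:dkw} and Fubini's theorem, we can fix a realisation of these curves for which
\begin{equation}\label{eq:sample}
\int\|\hat S_h-S_h\|_\infty\,V(dh)\le2m^{-1/2}.
\end{equation}
Let $L$ be the span of $L_0$ and these $2m$ curves. Let $\Pi$ be the orthogonal projection of $H$ onto $L$. It restricts to a bounded operator on $F$, whose adjoint in $F$ we denote by $\Pi^*$.

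Put $j_0=0$ and $r_0=1$. Let $B\sim V$ and $Z_i\sim W_{j_i}$ be independent, and set
$$
h_i=\Pi^*B+\sqrt{r_i}\,(I-\Pi^*)Z_i,\qquad i=0,1,\ldots,\ell.
$$
The law $U_i$ of $h_i$ is a Gaussian direction law, with
\begin{equation}\label{eq:Ui}
q_{U_i}(y)=q_0(\Pi y)+r_i\,q_{j_i}(y-\Pi y).
\end{equation}
In particular $U_0=V$. Integrating over $Z_i$ gives
$$
R_i(t):=\E\big[S_{h_i}(t)\mid B\big]=\frac12\int\sigma\big(t-\langle\Pi y,B\rangle,\ r_iq_{j_i}(y-\Pi y)\big)\,(P-Q)(dy).
$$
The vector $y-\Pi y$ is orthogonal to $L_0$, and $P-Q$ has total variation at most $2$. Hence \eqref{eq:sigma} yields
\begin{equation}\label{eq:R}
\Big\|R_0-\sum_{i=1}^\ell c_iR_i\Big\|_\infty\le E_J+\epsilon.
\end{equation}

For $y\in L$ we have $\langle y,h_0\rangle=\langle y,B\rangle$, so $\hat S_{h_0}$ is a function of $B$. By Jensen's inequality and \eqref{eq:sample}, $\E\|R_0-\hat S_{h_0}\|_\infty\le2m^{-1/2}$. Using \eqref{eq:sample} once more, we get $D_V(P,Q)\le\E\|R_0\|_\infty+4m^{-1/2}$. Jensen's inequality also gives $\E\|R_i\|_\infty\le D_{U_i}(P,Q)$. Together with \eqref{eq:R}, this shows that
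\begin{equation}\label{eq:key}
D_V(P,Q)\le E_J+\epsilon+4m^{-1/2}+\sum_{i=1}^\ell|c_i|\,D_{U_i}(P,Q).
\end{equation}

The laws $U_i$ depend on $P$ and $Q$ through $L$, but they can be controlled uniformly. By \eqref{eq:Ui}, the forms $q_{U_i}$ and $r_iq_{j_i}$ agree on the kernel of $\Pi$, whose codimension is at most $d=\dim L_0+2m$. Both are bounded above and below by multiples of $q_0(y)=q_0(\Pi y)+q_0(y-\Pi y)$, with constants that do not depend on $L$. Proposition \ref{prop:rank} and scale invariance give
$$
D_{U_i}(P,Q)\le C(d,\Lambda)\big(D_W(P,Q)/\alpha_{j_i}\big)^{1/(2\Lambda+1)},
$$
where $d$ and $\Lambda$ do not depend on $P$ and $Q$. So \eqref{eq:key} implies $\beta(W,V)\le E_J+\epsilon+4m^{-1/2}$. It remains to let $m\to\infty$ and $\epsilon\to0$.
\end{proof}

\section{The blind spot of a Gaussian direction law}

If $W$ is comparable with $V$, there is a bounded, positive and invertible operator $A$ on $H$ with $q_W(y)=\langle Ay,y\rangle_H$. We call it the \textit{relative covariance operator}. Recall that its essential spectrum is its spectrum with the isolated eigenvalues of finite multiplicity removed.

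\begin{theorem}\label{th:gauss}
Let $W$ and $V$ be Gaussian direction laws. If they are not comparable, then $\beta(W,V)=1$. If they are comparable, let $a$ and $b$ be the smallest and largest points of the essential spectrum of $A$. Then
$$
\beta(W,V)=\ks\big(\NN(0,a),\NN(0,b)\big).
$$
Explicitly, if $\rho=b/a>1$,
\begin{equation}\label{eq:formula}
\beta(W,V)=\Phi\left(\sqrt{\frac{\rho\log\rho}{\rho-1}}\right)-\Phi\left(\sqrt{\frac{\log\rho}{\rho-1}}\right).
\end{equation}
\end{theorem}

\begin{proof}
If the laws are not comparable, there are non-zero $x_n,y_n\in F$ such that $q_V/q_W$ is at least $n^2$ times larger at $x_n$ than at $y_n$. Normalise them so that $q_V(x_n)=1$ and $q_V(y_n)=1/n$. Then $q_W(x_n)/q_W(y_n)\le1/n$. Let
\begin{equation}\label{eq:shift}
P_n=\text{law of }\xi y_n,\qquad Q_n=\text{law of }x_n+\xi y_n.
\end{equation}
For almost every $h$, under either direction law,
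$$
\ks\big((P_n)_h,(Q_n)_h\big)=2\Phi\left(\frac{|\langle x_n,h\rangle|}{2|\langle y_n,h\rangle|}\right)-1.
$$
The argument of $\Phi$ tends to $0$ in $W$-probability and to $\infty$ in $V$-probability. Proposition \ref{prop:approx} gives $\beta(W,V)=1$.

Suppose now that the laws are comparable. Weyl sequences show that $a,b\in K_1$. For every $\epsilon>0$, the spectral projection of $A$ for the complement of $[a-\epsilon,b+\epsilon]$ has finite rank, so $K_1\subset[a,b]$. Substitute $x=sv$ in \eqref{eq:EJ}. Since $g$ is monotone, an optimal choice is $f_1(x)=\frac12[g(x/a)+g(x/b)]$. Thus
$$
E_1=\frac12\sup_{x>0}\big[g(x/b)-g(x/a)\big]=\sup_{t>0}\big[\Phi(t)-\Phi(t/\sqrt\rho)\big].
$$
This is $\ks(\NN(0,a),\NN(0,b))$, and for $\rho>1$ the supremum is attained at $t^2=\rho\log\rho/(\rho-1)$. Theorem \ref{th:main} concludes the proof.
\end{proof}

\begin{remark}\label{rem:extremal}
In the comparable case, apply Proposition \ref{prop:spread} to the point masses at $(1/a,a)$ and $(1/b,b)$. We obtain centred Gaussian laws with $D_W(P_n,Q_n)\to0$ and $D_V(P_n,Q_n)\to\beta(W,V)$. So the worst case over all laws is already reached by Gaussian curves.
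\end{remark}

\begin{remark}
Exchanging $W$ and $V$ replaces $A$ by $A^{-1}$, so $\beta(W,V)=\beta(V,W)$. For comparable laws, $\beta(W,V)<1/2$, and $\beta(W,V)=0$ if and only if $A-cI$ is compact for some $c>0$. This characterises the pairs for which $D_W$ and $D_V$ are uniformly equivalent metrics on $\mathcal{Q}$.
\end{remark}

We now give three examples, in which $V$ is the law of the Brownian bridge $B$. For $y\in F$, let $G$ be the function $t\mapsto\int_t^1y$ minus its mean. Then $q_V(y)=\int G^2$, so $H$ can be identified with the mean-zero functions of $L^2([0,1])$.

First, let $W$ be the law of Brownian motion. For $y_n=n1_{[1-1/n,1]}$ we have $q_W(y_n)\to1$ and $q_V(y_n)\to0$. The blind spot is $1$ in both directions, although the two processes differ only by an independent linear term.

Second, let $W$ be the law of $B(t)+X(t)-tX(1)$, where $X$ is an independent fractional Brownian motion with Hurst index $\theta\in(1/2,1)$. Then $A-I$ is the compression to $H$ of the integral operator with kernel $\theta(2\theta-1)|s-t|^{2\theta-2}$. It is compact, so the blind spot is zero. For $\theta\le3/4$ it is not Hilbert--Schmidt, and $W$ is singular with respect to every rescaling of $V$; compare Cheridito \cite{cheridito}.

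Third, let $W$ be the law of $B\circ\varphi$, where $\varphi$ is an increasing $C^1$ diffeomorphism of $[0,1]$. Then
\begin{equation}\label{eq:warp}
q_W(y)=\min_{c\in\R}\int(G-c)^2\varphi'=\int G^2\varphi'-\Big(\int G\varphi'\Big)^2.
\end{equation}
The first expression shows that $W$ and $V$ are comparable. The last term tends to zero along weakly null sequences, and such sequences can concentrate at any point of $[0,1]$. Hence $\rho=\max\varphi'/\min\varphi'$. For $\varphi(t)=t+\frac35t(1-t)$ we get $\rho=4$ and a blind spot of about $0.161$. This is exactly the distance between the laws of $B$ and $2B$, two of the clusters in the simulations of \cite{galves}.

\section{Finite and infinite mixtures}

We next ask whether mixing, as proposed in \cite{ns}, can remove a blind spot. With finitely many components it cannot, whether or not they are comparable with $V$. The proof uses the classical device of convolving differences to obtain a measure with several vanishing projections.

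\begin{theorem}\label{th:finite}
Let $W$ be a mixture of Gaussian direction laws $W_1,\ldots,W_J$. Then $\beta(W,V)=0$ if and only if $\beta(W_j,V)=0$ for some $j$.
\end{theorem}

\begin{proof}
One implication follows from $D_{W_j}\le D_W/\alpha_j$. Suppose that $\beta(W_j,V)>0$ for all $j$. Let $\mu_{j,n}$ be the difference of the two laws given for $W_j$ by Remark \ref{rem:extremal} or by \eqref{eq:shift}, according to whether or not $W_j$ is comparable with $V$. Put
$$
\mu_n=2^{1-J}\mu_{1,n}*\cdots*\mu_{J,n}.
$$
Expanding the product gives $\mu_n=P_n-Q_n$, where $P_n$ and $Q_n$ are non-atomic probability measures and $\int q_V\,d(P_n+Q_n)$ is bounded by a constant $C$. Each $\mu_{j,n}$ has total variation at most $2$. Therefore, in every direction, the Kolmogorov distance associated with $\mu_n$ is at most that associated with any one of the $\mu_{j,n}$. It follows that $D_W(P_n,Q_n)\to0$.

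Write $\hat\mu(h)=\int e^{i\langle y,h\rangle}\mu(dy)$. In the comparable case, $|\hat\mu_{j,n}|$ tends in $V$-probability to $|e^{-1/(2a)}-e^{-1/(2b)}|$, with $a<b$. In the other case,
$$
\hat\mu_{j,n}(h)=e^{-\langle y_n,h\rangle^2/2}\big(1-e^{i\langle x_n,h\rangle}\big),
$$
where, under $V$, $\langle x_n,h\rangle$ is standard normal and $\langle y_n,h\rangle\to0$ in probability. In both cases there is $c>0$ such that $V(|\hat\mu_{j,n}|<c)\le1/(2J)$ for large $n$. Hence $\liminf_n\int|\hat\mu_n|\,dV>0$.

On the other hand, integration by parts bounds $|\hat\mu_n(h)|$ by the $L^1$ distance between the distribution functions of $(P_n)_h$ and $(Q_n)_h$. Split this integral at $\pm r$ and use Chebyshev's inequality on the tails. We obtain
$$
\int|\hat\mu_n|\,dV\le2r\,D_V(P_n,Q_n)+C/r\qquad\text{for every }r>0.
$$
Taking $r$ large shows that $\liminf_nD_V(P_n,Q_n)>0$. By Proposition \ref{prop:approx}, $\beta(W,V)>0$.
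\end{proof}

Infinite mixtures behave differently. For $|z|<1$, let $V_z$ be the law of the time-changed bridge $B(t+zt(1-t))$. By \eqref{eq:warp} and Theorem \ref{th:gauss}, $\beta(V_{z'},V_z)>0$ whenever $z'\neq z$. The next proof adapts the complex-analytic proof of the M\"untz--Sz\'asz theorem; see Rudin \cite[Chapter 15]{rudin}.

\begin{theorem}\label{th:muntz}
Let $z,z_1,z_2,\ldots$ be distinct points of $(-1,1)$, and let $W=\sum_{j\geq1}\alpha_jV_{z_j}$. Then
$$
\beta(W,V_z)=0\quad\Longleftrightarrow\quad\sum_{j\geq1}\sqrt{1-z_j^2}=\infty.
$$
\end{theorem}

\begin{proof}
For $p=(p_1,p_2)$ in the quadrant $\Gamma=[0,\infty)^2$, put $l_z(p)=(1+z)p_1+(1-z)p_2$. The derivative of the time change is $l_z(1-t,t)$. Consider a weakly null sequence $G_n$ along which $\int(1-t)G_n^2\to p_1$ and $\int tG_n^2\to p_2$. By \eqref{eq:warp}, the covariance form of $V_{z'}$ tends to $l_{z'}(p)$ along it, for every $z'$. Every weakly null sequence has such a subsequence, and every $p\in\Gamma$ is obtained by concentrating $G_n$ at a point.

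By Theorem \ref{th:main}, $\beta(W,V_z)$ is therefore the uniform distance on $\Gamma$ from $g\circ l_z$ to the span of the functions $f\circ l_{z_j}$, with $f\in C_0$ and $j\ge1$. By the Hahn--Banach theorem, it is zero if and only if $\int g\circ l_z\,d\lambda=0$ for every finite signed measure $\lambda$ on $\Gamma$ whose images under all the $l_{z_j}$ vanish. This class of measures is invariant under dilations. So Proposition \ref{prop:dense} shows that $\beta(W,V_z)=0$ if and only if every such $\lambda$ has zero image under $l_z$.

Put $w=\sqrt{(1+z)/(1-z)}$, and define $w_j$ from $z_j$ in the same way. Then $l_z(p)$ is proportional to $wp_1+p_2/w$, and $\sqrt{1-z_j^2}=2w_j/(1+w_j^2)$. Let
$$
\mathcal{L}(\zeta_1,\zeta_2)=\int e^{-\zeta_1p_1-\zeta_2p_2}\,\lambda(dp).
$$
The image of $\lambda$ under $l_z$ is zero if and only if $\mathcal{L}(sw,s/w)=0$ for all $s>0$, and likewise for each $z_j$.

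Suppose that the series diverges. For fixed $s>0$, the function $\zeta\mapsto\mathcal{L}(s\zeta,s/\zeta)$ is bounded and holomorphic on $\operatorname{Re}\zeta>0$. If it vanishes at every $w_j$, its zeros violate the Blaschke condition $\sum_jw_j/(1+w_j^2)<\infty$, so it vanishes identically. Hence $\beta(W,V_z)=0$.

Suppose that the series converges. Let $\Theta=\prod_j\Theta_j$ be the Blaschke product with factors $\Theta_j(\zeta)=\pm(\zeta-w_j)/(\zeta+w_j)$, with the plus sign exactly when $w_j\le1$. On the right half-plane, $|\Theta|\le1$ and the zeros of $\Theta$ are exactly the $w_j$. There we have
$$
|\Theta_j'(\zeta)|=\frac{2w_j}{|\zeta+w_j|^2}\le\frac{2w_j}{1+w_j^2}\big(1+|\zeta|^{-2}\big),
\qquad|\Theta_j''(\zeta)|\le\frac{2|\Theta_j'(\zeta)|}{|\zeta|},
$$
so $|\Theta'|+|\Theta''|\le C(1+|\zeta|^{-4})$. Using principal square roots, define for $\operatorname{Re}\zeta_1,\operatorname{Re}\zeta_2>0$
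$$
\mathcal{L}(\zeta_1,\zeta_2)=\Theta\big(\zeta_1^{1/2}\zeta_2^{-1/2}\big)\,\chi(\zeta_1)\chi(\zeta_2),
\qquad\chi(\zeta)=\exp\big(-\zeta^{1/2}-\zeta^{-1/2}\big).
$$
Since $|\chi(\zeta)|\le\exp\{-(|\zeta|^{1/2}+|\zeta|^{-1/2})/\sqrt2\}$, both $\mathcal{L}$ and $(1-\partial_1)(1-\partial_2)\mathcal{L}$ are bounded by a multiple of $(1+|\zeta_1|)^{-1}(1+|\zeta_2|)^{-1}$.

We now use the Paley--Wiener theorem (Stein and Weiss \cite[Chapter III]{sw}): a holomorphic function on the product of two right half-planes, whose $L^2$ norms in the imaginary parts are uniformly bounded, is the Laplace transform of a function in $L^2(\Gamma)$. Applied to the two functions above, it shows that $\mathcal{L}$ is the Laplace transform of a function $\psi$ with $(1+p_1)(1+p_2)\psi\in L^2(\Gamma)$. By the Cauchy--Schwarz inequality, $\psi$ is integrable. It is real because $\mathcal{L}$ is real at real points. For $\lambda=\psi\,dp$ we have $\mathcal{L}(sw_j,s/w_j)=0$ for all $j$ and $s$, while $\mathcal{L}(sw,s/w)\neq0$. Hence $\beta(W,V_z)>0$.
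\end{proof}

In particular, take $z_j=\epsilon/j$ with $\epsilon\in(0,1)$ as small as we like. This mixture has zero blind spot with respect to every $V_z$, although all its time changes are close to the identity.

\section{Uniform consistency of the partition selection}

We return to the procedure of Section \ref{sec:proc}, run with directions drawn from a mixture $W$. For $\Delta\in(0,1)$, let $\mathcal{C}(\Delta)$ be the set of families $(Q^u)_{u\in\mathcal{U}}$ in $\mathcal{Q}$ in which any two laws are either equal or at $D_V$-distance at least $\Delta$.

We take $M=M_N\to\infty$. The threshold may depend on the data, but we assume that $\gamma_N^-\le\gamma\le\gamma_N^+$ for deterministic sequences with $\sqrt N\gamma_N^-\to\infty$ and $\gamma_N^+\to0$. The empirical Bernstein threshold of \cite{galves} has this property under the conditions imposed there on the level and on $M_N$.

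\begin{theorem}\label{th:cluster}
Under these assumptions,
$$
\lim_{N\to\infty}\ \sup_{\mathcal{C}(\Delta)}\PP\big(\hat{\mathcal{P}}\neq\mathcal{P}^*\big)=
\begin{cases}0&\text{if }\Delta>\beta(W,V),\\[2pt]1&\text{if }\Delta<\beta(W,V).\end{cases}
$$
Suppose in addition that $W$ is Gaussian and comparable with $V$, and that $\Delta<\beta(W,V)$. Then, for all $N$ and $M$, every rule based only on the directions $B_m$ and the projections $\langle Y^u_i,B_m\rangle$ has worst-case error probability at least $1/2$ over $\mathcal{C}(\Delta)$.
\end{theorem}

\begin{proof}
Let $\bar D(u,u')=M^{-1}\sum_m\ks(Q^u_{B_m},Q^{u'}_{B_m})$. It has mean $D_W(Q^u,Q^{u'})$ and variance at most $1/M$. By \eqref{eq:dkw}, $\E|\hat D(u,u')-\bar D(u,u')|\le2N^{-1/2}$.

If $\Delta>\beta(W,V)$, there is $\delta>0$ such that $D_V\ge\Delta$ implies $D_W>\delta$. For large $N$, Markov's inequality gives
\begin{align*}
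\PP\big(\hat D(u,u')\ge\gamma\big)&\le\frac{2}{\sqrt N\gamma_N^-}&&\text{if }Q^u=Q^{u'},\\
\PP\big(\hat D(u,u')<\gamma\big)&\le\frac{2N^{-1/2}+M^{-1/2}}{\delta-\gamma_N^+}&&\text{if }Q^u\neq Q^{u'}.
\end{align*}
Both bounds tend to zero. When none of these finitely many events occurs, complete linkage returns $\mathcal{P}^*$.

If $\Delta<\beta(W,V)$, choose for each $N$ two laws in $\mathcal{Q}$ with $D_V\ge\Delta$ and $D_W\le N^{-1/2}$. Assign the first to one data set and the second to all the others. Then $\E\hat D(u,u')\le3N^{-1/2}$ for every pair. With probability tending to one, all the dissimilarities are below $\gamma$, and the procedure returns a single cluster.

For the last claim, take $P_n,Q_n$ from Remark \ref{rem:extremal}. Add to the curves an independent Brownian bridge multiplied by $\epsilon_n>0$. By Proposition \ref{prop:approx}, if $\epsilon_n\to0$ fast enough, we obtain centred Gaussian laws in $\mathcal{Q}$ at $D_V$-distance at least $\Delta$ for large $n$. For either law, the variance of the projection on $h$ is a quadratic form in $h$ that tends to $1$ in $W$-probability.

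For $m\neq m'$, the direction $(B_m+B_{m'})/\sqrt2$ also has law $W$. By polarisation, the conditional covariance matrix of the $M$ projections of a curve, given the directions, tends to the identity in probability. Now compare the family in which all data sets have the first law with a family in which exactly one has the second. Since $N$ and $M$ are fixed, the total variation distance between the two joint laws of directions and projections tends to zero. The two true partitions differ, so the two error probabilities of any rule add up to at least $1-o(1)$.
\end{proof}

In summary, the choice of a Gaussian direction law is irrelevant for a fixed family of laws, but it determines exactly which separations can be detected uniformly. Two questions are left open. We have not determined the sample size needed when $\Delta$ is just above the blind spot. Also, for finite mixtures with components that are not comparable with $V$, Theorem \ref{th:finite} decides whether the blind spot vanishes but does not give its value.

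\begin{thebibliography}{99}

\bibitem{bogachev} BOGACHEV, V. I. (1998). \textit{Gaussian Measures}. American Mathematical Society.

\bibitem{cheridito} CHERIDITO, P. (2001). Mixed fractional Brownian motion. \textit{Bernoulli} \textbf{7} 913--934.

\bibitem{cfr06} CUESTA-ALBERTOS, J. A., FRAIMAN, R. and RANSFORD, T. (2006). Random projections and goodness-of-fit tests in infinite-dimensional spaces. \textit{Bulletin of the Brazilian Mathematical Society} \textbf{37} 477--501.

\bibitem{cfr07} CUESTA-ALBERTOS, J. A., FRAIMAN, R. and RANSFORD, T. (2007). A sharp form of the Cram\'er--Wold theorem. \textit{Journal of Theoretical Probability} \textbf{20} 201--209.

\bibitem{df} DIACONIS, P. and FREEDMAN, D. (1984). Asymptotics of graphical projection pursuit. \textit{The Annals of Statistics} \textbf{12} 793--815.

\bibitem{dz} D\"UMBGEN, L. and DEL CONTE-ZERIAL, P. (2013). On low-dimensional projections of high-dimensional distributions. \textit{IMS Collections} \textbf{9} 91--104.

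\bibitem{galves} GALVES, A., NAJMAN, F., SVARC, M. and VARGAS, C. D. (2023). Clustering sets of functional data by similarity in law. \textit{arXiv:2312.16656}.

\bibitem{han} HAN, R. (2023). Sliced Wasserstein distance between probability measures on Hilbert spaces. \textit{arXiv:2307.05802}.

\bibitem{kb} KIRCHNER, K. and BOLIN, D. (2022). Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. \textit{The Annals of Statistics} \textbf{50} 1038--1065.

\bibitem{lp} LI, C.-K. and POON, Y.-T. (2009). The joint essential numerical range of operators: convexity and related results. \textit{Studia Mathematica} \textbf{194} 91--104.

\bibitem{massart} MASSART, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \textit{The Annals of Probability} \textbf{18} 1269--1283.

\bibitem{ns} NAJMAN, F. A. and SVARC, M. (2026). Mixed Gaussian projections for two-sample testing of functional data. \textit{arXiv:2608.06542}.

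\bibitem{pinkus} PINKUS, A. (2015). \textit{Ridge Functions}. Cambridge University Press.

\bibitem{rudin} RUDIN, W. (1987). \textit{Real and Complex Analysis}, 3rd ed. McGraw-Hill.

\bibitem{sw} STEIN, E. M. and WEISS, G. (1971). \textit{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press.

\bibitem{sudakov} SUDAKOV, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \textit{Soviet Mathematics Doklady} \textbf{19} 1578--1582.

\end{thebibliography}
\end{document}
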